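\documentclass{article}
\usepackage{amsmath,amssymb}

\def\ra{\rightarrow}
\def\lra{\longrightarrow}
\def\Set{\mathit{Set}}
\def\El{\mathit{El}}
\def\option{\mathit{option}}
\def\none{\mathit{none}}
\def\some{\mathit{some}}
\def\case{\mathit{case}}
\def\eq{\mathit{eq}}
\def\refl{\mathit{refl}}
\def\sig{\mathit{sig}}
\def\pair{\mathit{pair}}
\def\fst{\mathit{fst}}
\def\snd{\mathit{snd}}
\def\cC{{\cal C}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent {\em Proof.}}{\medskip}
\newenvironment{example}{\noindent {\em Example.}}{\medskip}

\title{Environments That Cannot Be Made Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowek has shown that a judgement of a Pure type system derived in an
unchecked context can also be derived in a checked one. We show that
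this does not extend to computation rules. Consider rules with
algebraic left-hand sides, whose two sides have the same type, and that
are, together with $\beta$, confluent on all terms. If they are
terminating or left-linear, they cannot define polymorphic option types
or identity types, with dependent eliminators that compute, unless they
identify all the types of the universe. This holds in every Pure type
system and with any auxiliary constants. In the left-linear case, it
also holds for dependent pairs with their projections. For option
types, any two of well-typedness, confluence, and termination can be
achieved.
\end{abstract}

\section{Introduction}

A function on natural numbers can be defined with one computation rule
per constructor, for instance $\mathit{pred}~\mathit{zero} \lra
\mathit{zero}$ and $\mathit{pred}~(\mathit{succ}~n) \lra n$. These
rules have three good properties. The two sides of each rule have the
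same type. Together with $\beta$-reduction, the rules are confluent on
all terms. And they terminate on well-typed terms.

\subsection{Well-typed Rules}

The situation changes when the data type has a parameter. In the
$\lambda\Pi$-calculus, let $\Sigma_0$ be the signature
$$\begin{array}{l}
\Set : * \qquad \El : \Set \ra * \qquad \option : \Set \ra *\\
\none : (A:\Set) \ra \option~A \qquad
\some : (A:\Set) \ra \El~A \ra \option~A\\
\case : (A:\Set) \ra (P : \option~A \ra \Set) \ra \El~(P~(\none~A))\\
\qquad\quad \ra ((a:\El~A) \ra \El~(P~(\some~A~a)))
\ra (z:\option~A) \ra \El~(P~z)
\end{array}$$
The natural rules for this signature are
\begin{equation}\label{nonlinear}
\case~A~P~d~f~(\none~A) \lra d \qquad \case~A~P~d~f~(\some~A~a) \lra f~a
\end{equation}
They are well-typed and terminating. But they repeat the variable $A$,
and they are not confluent on untyped terms. This matters because, in a
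logical framework such as {\sc Dedukti} \cite{Dedukti}, confluence on
all terms is part of the definition of a theory \cite{BDGHT}: it is
what type preservation is deduced from. So one writes instead
\begin{equation}\label{linear}
\case~A~P~d~f~(\none~A') \lra d \qquad \case~A~P~d~f~(\some~A'~a) \lra f~a
\end{equation}
These rules are confluent and terminating, and they preserve typing.
But their left-hand sides have no type.

We call {\em environment} a signature together with a set of rules, and
we call it {\em safe} when the two sides of each rule have a common
type, in a context declaring the variables of this rule. The rules
(\ref{nonlinear}) form a safe environment and the rules (\ref{linear})
do not.

\subsection{Environments That Cannot Be Made Safe}

Dowek \cite{Dowek} defines Pure type systems with arbitrary contexts
and proves a curation theorem: a judgement derived in such a context is
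derivable in a well-formed part of it. His motivation comes from
computation rules. In particular, he notes that rules such as
(\ref{linear}) prevent us from checking an environment one item after
the other. His theorem, however, is about declarations only.

We ask whether rules can be curated as well. Keeping only the
well-typed rules is clearly not enough, so we allow much more. The new
environment may have infinitely many new constants and rules, the
typing of a rule may use all the rules, including itself, and the
symbols $\Set$, $\El$, $\option$, $\none$, $\some$, and $\case$ may be
replaced with arbitrary terms. We only exclude the {\em collapse} where
$\El~X$ and $\El~Y$ are convertible for all $X$ and $Y$.

The answer is negative. For rules with algebraic left-hand sides, and
in any Pure type system, we prove the following.
\begin{itemize}
\item A safe and confluent environment that is terminating or
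  left-linear has neither option types nor identity types, unless it
  collapses (Theorem \ref{main}).
\item A safe, confluent, and left-linear environment has no dependent
  pairs, unless it collapses. Here no eliminator is assumed besides the
  two projections (Theorem \ref{pairs}).
\end{itemize}
We also construct a safe and confluent environment that does have
option types and does not collapse. So, for option types, any two of
safety, confluence, and termination can be achieved, but not the three
(Theorem \ref{sharp}).

The proofs start from a simple fact: a well-typed left-linear rule can
only inspect arguments whose type is closed (Lemma \ref{closed}). Such
a rule cannot tell $\none~A$ from a term that behaves like it when
applied, but is not convertible to it. The type of $\case$ can tell
them apart, and this is the contradiction. In a confluent and
terminating environment, the other rules do not help, because normal
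forms can be reached without them (Lemma \ref{suffice}).

Our encodings replace symbols with terms, and keep the variables, the
products, and the conversion of the framework. Translations that
reinterpret these notions are outside the scope of this paper, as are
$\eta$-conversion and higher-order matching.

\subsection{Previous Work}

Rules are required to be well-typed by Barbanera, Fern\'andez, and
Geuvers \cite{BFG} and by Cousineau and Dowek \cite{CD}. Blanqui
\cite{Blanqui01} observed, on polymorphic lists, that this leads to non
left-linear rules, and introduced ill-typed left-hand sides to make
rewriting faster and confluence easier to prove. Criteria for such
rules to preserve typing are given in
\cite{Blanqui01,Dedukti,Blanqui20}. These papers show that particular
rules cannot be both linear and well-typed. To our knowledge, it had
not been shown that no other choice of constants and rules avoids the
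difficulty.

Streicher \cite{Streicher} and Geuvers \cite{Geuvers01,Geuvers26} prove
that induction and several other principles are not derivable in the
Calculus of constructions or its second-order fragment, in some cases
for all encodings. They use models where the type of the principle is
empty. Our results are of a different kind: the eliminator may be
postulated, the environment may be inconsistent, and what fails is the
computation rule.

We borrow several ideas. Lemma \ref{klop} adapts Klop's counterexample
to confluence \cite{Klop} to an arbitrary set of rules. Lemma
\ref{standard} follows Kashima's proof of standardization
\cite{Kashima}. Functions that behave alike without being equal are
used for independence results by Garner \cite{Garner} and by Boulier,
P\'edrot, and Tabareau \cite{BPT}. And Herbelin \cite{Herbelin}, in the
presence of control operators, exploits a pair whose two projections
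disagree, as we do in Section \ref{secpairs}.

\section{Environments}

We fix a Pure type system \cite{Barendregt}, not necessarily
functional, with axioms ${\cal A}$ and product rules ${\cal R}$, and we
write $*$ for one of its sorts. Terms are
$$t = x~|~c~|~s~|~(x:A) \ra B~|~\lambda x:A~t~|~t~u$$
where $c$ ranges over constants and $s$ over sorts.

A {\em pattern}, or algebraic term, is a variable or a term
$c~m_1 \ldots m_n$, where $n \geq 0$ and the $m_i$ are patterns. It is
{\em linear} if no variable occurs twice in it. A {\em rule} $l \lra r$
is formed with a pattern $l$ that is not a variable and a term $r$ whose
free variables occur in $l$. An {\em environment} is formed with a
signature $\Sigma$, assigning a closed term to each constant, and a set
of rules. Both may be infinite. We write $\lra$ for one step of
reduction, by $\beta$ or by a rule, at any position, and $\equiv$ for
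the equivalence it generates.

\begin{figure}
$$\frac{}{\Gamma \vdash s_1:s_2}~\langle s_1,s_2 \rangle \in {\cal A}
\qquad
\frac{\Gamma \vdash A:s}{\Gamma \vdash x:A}~x:A \in \Gamma
\qquad
\frac{\vdash A:s}{\Gamma \vdash c:A}~c:A \in \Sigma$$
$$\frac{\Gamma \vdash A:s_1 \quad \Gamma,x:A \vdash B:s_2}
       {\Gamma \vdash (x:A) \ra B:s_3}~\langle s_1,s_2,s_3 \rangle \in {\cal R}$$
$$\frac{\Gamma \vdash A:s_1 \quad \Gamma,x:A \vdash B:s_2 \quad \Gamma,x:A \vdash t:B}
       {\Gamma \vdash \lambda x:A~t:(x:A) \ra B}~\langle s_1,s_2,s_3 \rangle \in {\cal R}$$
$$\frac{\Gamma \vdash t:(x:A) \ra B \quad \Gamma \vdash u:A}{\Gamma \vdash t~u:(u/x)B}
\qquad
\frac{\Gamma \vdash t:A \quad \Gamma \vdash B:s}{\Gamma \vdash t:B}~A \equiv B$$
\caption{Typing in an environment \label{rules}}
\end{figure}

The typing rules, in Figure \ref{rules}, are those of \cite{Dowek},
with a rule for constants and without sorts on variables. As our
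subject is rules, we only use the symbol $\vdash$ with well-formed
contexts, where each declared type has a sort in the context that
precedes it. As usual, typing is preserved by thinning and by
well-typed substitutions.

\begin{definition}[Properties of environments]
An environment is
\begin{itemize}
\item {\em safe} if, for each rule $l \lra r$, there are a context
  $\Delta$, declaring exactly the variables of $l$, and a term $L$,
  such that $\Delta \vdash l:L$ and $\Delta \vdash r:L$,
\item {\em confluent} if $\lra$ is confluent on all terms,
\item {\em terminating} if all well-typed terms are strongly normalizing,
\item {\em left-linear} if all left-hand sides are linear.
\end{itemize}
\end{definition}

In the next definitions, a notation such as $\some(A,a)$ stands for an
arbitrary term whose free variables are among $A$ and $a$, and
$\some(t,u)$ stands for its instance.

\begin{definition}[Universe]
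A {\em universe} is formed with a closed term $\Set$ and a term
$\El(X)$. It {\em collapses} if $\El(X) \equiv \El(Y)$ for two distinct
variables $X$ and $Y$.
\end{definition}

\begin{example}
In the Calculus of constructions, we can take $\Set = *$ and $\El(X) =
X$. This universe does not collapse in any confluent environment.
\end{example}

\begin{definition}[Option types]\label{defoption}
A universe has {\em option types} if there are terms $\option(A)$,
$\none(A)$, $\some(A,a)$, and $\case(A,P,d,f,z)$, such that
$$\begin{array}{c}
A:\Set \vdash \none(A):\option(A) \qquad
A:\Set, a:\El(A) \vdash \some(A,a):\option(A)\\
\Gamma, z:\option(A) \vdash \case(A,P,d,f,z):\El(P~z)\\
\case(A,P,d,f,\none(A)) \equiv d \qquad
\case(A,P,d,f,\some(A,a)) \equiv f~a
\end{array}$$
where $\Gamma$ is $A:\Set$, $P:\option(A) \ra \Set$,
$d:\El(P~\none(A))$, $f:(a:\El(A)) \ra \El(P~\some(A,a))$.
\end{definition}

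\begin{definition}[Identity types]\label{defid}
A universe has {\em identity types} if there are terms $\eq(A,x,y)$,
$\refl(A,x)$, and $J(A,x,P,d,y,z)$, such that
$$\begin{array}{c}
\Gamma \vdash \refl(A,x):\eq(A,x,x)\\
\Gamma, y:\El(A), z:\eq(A,x,y) \vdash J(A,x,P,d,y,z):\El(P~y~z)\\
J(A,x,P,d,x,\refl(A,x)) \equiv d
\end{array}$$
where $\Gamma$ is $A:\Set$, $x:\El(A)$,
$P:(y:\El(A)) \ra \eq(A,x,y) \ra \Set$, $d:\El(P~x~\refl(A,x))$.
\end{definition}

\begin{definition}[Dependent pairs]
A universe has {\em dependent pairs} if there are terms $\sig(A,B)$,
$\pair(A,B,a,b)$, $\fst(A,B,z)$, and $\snd(A,B,z)$, such that
$$\begin{array}{c}
\Gamma, a:\El(A), b:\El(B~a) \vdash \pair(A,B,a,b):\sig(A,B)\\
\Gamma, z:\sig(A,B) \vdash \fst(A,B,z):\El(A)\\
\Gamma, z:\sig(A,B) \vdash \snd(A,B,z):\El(B~\fst(A,B,z))\\
\fst(A,B,\pair(A,B,a,b)) \equiv a \qquad \snd(A,B,\pair(A,B,a,b)) \equiv b
\end{array}$$
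where $\Gamma$ is $A:\Set$, $B:\El(A) \ra \Set$.
\end{definition}

We use two classical results on confluence \cite{Klop,Terese}.

\begin{lemma}[Orthogonality]\label{ortho}
Left-linear rules that do not overlap are confluent, with or without
$\beta$-reduction.
\end{lemma}

\begin{lemma}[Hindley and Rosen]\label{HR}
Let $\lra_a$ and $\lra_b$ be confluent. Assume that, whenever $t \lra_a
t_1$ and $t \lra_b t_2$, there is a $t_3$ such that $t_1 \lra_b^* t_3$
and $t_2 \lra_a t_3$. Then the union of the two relations is confluent.
\end{lemma}

\section{Unchecked Typing}

From here to the end of Section \ref{secpairs}, we fix a safe and
confluent environment.

Our arguments manipulate terms that are not quite well-typed, and
conversions coarser than $\equiv$. So we introduce a liberal type
system, that keeps track of types without ever checking them.

We extend the syntax with {\em atoms}. They behave like free variables
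for reduction, which thus remains confluent, but they are never bound
and substitutions leave them unchanged. A term is {\em ground} if it has
no free variables, and {\em closed} if it has neither free variables nor
atoms. Each atom is declared with a ground type.

\begin{definition}[Unchecked typing]
A {\em conversion} is a congruence $\approx$ that contains $\equiv$, is
stable by substitution, and is such that $(x:A) \ra B \approx (x:A') \ra
B'$ implies $A \approx A'$ and $B \approx B'$. Given a conversion, we
define $\Gamma \Vdash t:A$, for arbitrary contexts, as follows.
\begin{itemize}
\item $\Gamma \Vdash h:A$, if $h$ is a variable of $\Gamma$, a constant,
  or an atom, declared with the type $A$.
\item $\Gamma \Vdash t:A$ for every $A$, if $t$ is a sort or a product.
\item If $\Gamma,x:A \Vdash t:B$, with $x$ fresh, then
  $\Gamma \Vdash \lambda x:A'~t:(x:A) \ra B$, for every $A'$.
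\item If $\Gamma \Vdash t:(x:A) \ra B$ and $\Gamma \Vdash u:A$, then
  $\Gamma \Vdash t~u:(u/x)B$.
\item If $\Gamma \Vdash t:A$ and $A \approx B$, then $\Gamma \Vdash t:B$.
\end{itemize}
\end{definition}

The relation $\equiv$ is a conversion, because $\lra$ is confluent and a
product is never a redex. By induction on derivations, $\Gamma \vdash
t:A$ implies $\Gamma \Vdash t:A$, and $\Vdash$ satisfies thinning and
substitution: if $\Delta \Vdash t:T$ and $\Gamma \Vdash \sigma x:\sigma
A$ for each $x:A$ in $\Delta$, then $\Gamma \Vdash \sigma t:\sigma T$.
Up to uses of the last rule, the rule that ends a derivation is
determined by the shape of the term. We refer to this as {\em inversion}.

\begin{lemma}[Spines]\label{spines}
Let $t = h~u_1 \ldots u_n$, where $h$ is a constant or an atom, and let
$\sigma$ be any substitution. If $\Delta \Vdash t:M$ and $\Gamma \Vdash
\sigma t:M'$, then $M' \approx \sigma M$.
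\end{lemma}

\begin{proof}
By induction on $n$. If $n = 0$, then $M$ and $M'$ are equivalent to the
type of $h$, which is ground. If $t = t_1~u$, inversion gives types
$(x:D) \ra E$ to $t_1$ and $(x:D') \ra E'$ to $\sigma t_1$, with $M
\approx (u/x)E$ and $M' \approx (\sigma u/x)E'$. The induction
hypothesis yields $E' \approx \sigma E$, hence $M' \approx \sigma M$.
\end{proof}

\begin{lemma}[Subject reduction]\label{SR}
If $\Gamma \Vdash t:T$ and $t \lra t'$, then $\Gamma \Vdash t':T$.
\end{lemma}

\begin{proof}
By induction on $t$.
\begin{itemize}
\item A step in a product, or in the annotation of an abstraction, does
  not affect the derivation. For another step below the root, we use
  the induction hypothesis and the fact that $u \approx u'$ implies
  $(u/x)E \approx (u'/x)E$.
\item If the step contracts $t = (\lambda x:A'~t_0)~u$, inversion and
  the injectivity of products give $\Gamma,x:A \Vdash t_0:B$, $\Gamma
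  \Vdash u:A$, and $T \approx (u/x)B$. We conclude by substitution.
\item If $t = \sigma l$ and $t' = \sigma r$, safety gives $\Delta \Vdash
  l:L$ and $\Delta \Vdash r:L$. Each $y:A$ of $\Delta$ occurs in a
  subterm $m~y$ of $l$, where $m$ is headed by a constant. By inversion,
  $\Delta \Vdash m:(x:D) \ra E$ with $D \approx A$, and $\Gamma \Vdash
  \sigma m:(x:D') \ra E'$ with $\Gamma \Vdash \sigma y:D'$. By Lemma
  \ref{spines}, $D' \approx \sigma A$. So, by substitution, $\Gamma
  \Vdash \sigma r:\sigma L$. By Lemma \ref{spines} again, $T \approx
  \sigma L$.
\end{itemize}
\end{proof}

\begin{definition}[Probe]
A {\em probe} is a term $\sigma m_1$, where $m_1~m_2$ is a subterm of a
linear left-hand side and $m_2$ is not a variable.
\end{definition}

So a probe is a term whose next argument may be inspected by a
left-linear rule.

\begin{lemma}[Closed domains]\label{closed}
If $f$ is a probe and $\Gamma \Vdash f:(x:D') \ra E'$, then $D' \approx
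K$ for some closed term $K$.
\end{lemma}

\begin{proof}
Let $f = \sigma m_1$, with $m_1~m_2$ as in the definition. We first work
without atoms and with the conversion $\equiv$. By safety and inversion,
$\Delta \Vdash m_1:(x:D) \ra E$ and $\Delta \Vdash m_2:D$. Let $\tau_i$
fix the variables of $m_i$ and map the others to $*$. As $\tau_i m_i =
m_i$, Lemma \ref{spines} gives $D \equiv \tau_1 D$ and $D \equiv \tau_2
D$. Thus $D \equiv K$, where $K = \tau_1 \tau_2 D$. This term is closed,
because $m_1$ and $m_2$ share no variable. Finally, Lemma \ref{spines},
for $\approx$, gives $D' \approx \sigma D \approx K$.
\end{proof}

\begin{example}
With the rules (\ref{linear}), the term $\case~A~P~d~f$ is a probe whose
domain $\option~A$ is not convertible to a closed term. This is possible
only because these rules are not safe.
\end{example}

\section{Linear Steps}

A step is {\em linear} if it uses $\beta$ or a rule with a linear
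left-hand side. Such a step never compares two subterms. So, if $\rho$
maps variables to variables and atoms to atoms, each linear step from
$\rho t$ is the image by $\rho$ of a linear step from $t$. We say that
linear steps {\em lift}.

\begin{definition}[Filling]
Let $m \geq 1$ and let $k$ be a variable or an atom that does not occur
in $t$. A {\em filling} of $t$ is obtained by choosing some variables
and replacing each of their free occurrences, without capture, with a
term of the form $k~u_1 \ldots u_m$, called a {\em plug}. Two
occurrences of the same variable may receive different plugs, but two
different variables never receive the same one.
\end{definition}

\begin{lemma}[Filling]\label{filling}
A step from a filling $t'$ of $t$ either takes place in an argument of a
plug, or yields a filling, with plugs of $t'$, of a one-step reduct of
$t$.
\end{lemma}

\begin{proof}
A plug, applied or not, is neither an abstraction nor headed by a
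constant. So, if the redex is not inside a plug, all the symbols it
matches belong to $t$. Moreover, the plugs are the outermost subterms of
$t'$ of the form $k~u_1 \ldots u_m$, and each determines the variable it
replaces. So equal subterms of $t'$, at positions of $t$, come from
equal subterms of $t$. Hence the same step can be performed in $t$.
\end{proof}

\begin{lemma}[Persistence]\label{persist}
Consider a universe that does not collapse and a term $v = k~u_1 \ldots
u_m$, where $m \geq 1$ and $k$ is an atom. Each reduct of $\El(v)$
contains a reduct of $v$.
\end{lemma}

\begin{proof}
By Lemma \ref{filling}, it is a filling, with reducts of $v$, of a reduct
$w$ of $\El(X)$. If $X$ did not occur in $w$, then $\El(Y)$ would also
reduce to $w$ and the universe would collapse.
\end{proof}

\begin{lemma}[Identification]\label{klop}
Let $u$ be a normal pattern and $x$ and $y$ be two variables. If
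$(x/y)u$ has a normal form, then it is normal.
\end{lemma}

\begin{proof}
Let $N$ be the normal form of $u' = (x/y)u$ and assume $N \neq u'$. We
contradict confluence. Let $k$, $v$, and $w$ be fresh variables. For two
sets of terms ${\cal X}$ and ${\cal Y}$, let $u[{\cal X},{\cal Y}]$ be
the set of terms obtained from $u$ by replacing each occurrence of $x$
with some $k~t$, $t \in {\cal X}$, and each occurrence of $y$ with some
$k~t$, $t \in {\cal Y}$. We write $u[t,t']$ for the element of
$u[\{t\},\{t'\}]$. If ${\cal X}$ and ${\cal Y}$ are disjoint, then, by
Lemma \ref{filling}, the elements of $u[{\cal X},{\cal Y}]$ have redexes
in their plugs only. In particular, the term
$$W = \lambda w:*~\lambda v:*~u[v,w~w~v]$$
is normal. Let ${\cal B}$ be the set of fillings of $N$ where the
occurrences of $x$ are replaced with arbitrary plugs $k~t$. These terms
also have redexes in their plugs only, so ${\cal B}$ is closed under
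reduction.

Let ${\cal X}$ range over the two sets $\{v\}$ and ${\cal B}$. We define
${\cal F}$ and ${\cal G}({\cal X})$ by simultaneous induction.
\begin{itemize}
\item ${\cal F}$ contains $W~W$, and $\lambda v:*~t$ for each $t$ in
  $u[\{v\},{\cal G}(\{v\})]$.
\item ${\cal G}({\cal X})$ contains $F~t$ for each $F$ in ${\cal F}$ and
  $t$ in ${\cal X}$, and all the elements of
  $u[{\cal X},{\cal G}({\cal X})]$.
\end{itemize}
The sets ${\cal X}$ and ${\cal G}({\cal X})$ are disjoint. This is clear
for $\{v\}$. A term $F~t$ is not in ${\cal B}$ because it has a
$\beta$-redex at its head. An element of $u[{\cal B},{\cal G}({\cal B})]$
is not in ${\cal B}$ because replacing its outermost subterms $k~t$ with
$x$ yields $u'$, and not $N$.

The variable $v$ is not free in the elements of ${\cal F}$. So
substituting an element of ${\cal X}$ for $v$ maps ${\cal G}(\{v\})$ into
${\cal G}({\cal X})$. It follows, by induction, that ${\cal F}$ and
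${\cal G}({\cal X})$ are closed under reduction.
\begin{itemize}
\item The only one-step reduct of $W~W$ is $\lambda v:*~u[v,W~W~v]$.
\item A step from an element of $u[{\cal X},{\cal G}({\cal X})]$, possibly
  under $\lambda v$, takes place in a plug, as the two sets are disjoint.
\item A step from $F~t$ takes place in $F$, or in $t$, or is a
  $\beta$-step at the root, that yields an element of
  $u[{\cal X},{\cal G}({\cal X})]$.
\end{itemize}
Now let $C = W~W$ and $t_0 = (\lambda v:*~C~(v~v))~(\lambda v:*~C~(v~v))$.
Then
$$t_0 \lra C~t_0 \lra^* u[t_0,C~t_0] \lra^* u[C~t_0,C~t_0] \lra^* B$$
where $B = (k~(C~t_0)/x)N$. Thus $C~B \equiv C~t_0 \equiv B$. But $C~B$
is in ${\cal G}({\cal B})$ and $B$ is in ${\cal B}$, so these terms have
no common reduct.
\end{proof}

\begin{lemma}[Linear steps suffice]\label{suffice}
Assume the environment left-linear or terminating. If $t$ is well-typed
and $t \equiv u$, then $t$ reduces, with linear steps, to a reduct of $u$.
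\end{lemma}

\begin{proof}
In the left-linear case, this is confluence. In the terminating case, it
is enough to prove that a term that admits no linear step is normal.

For a left-hand side $l$, let $l^\circ$ be obtained by renaming all the
occurrences of variables apart. We can go from $l^\circ$ to $l$ by
identifying two variables at a time. All the intermediate patterns are
strongly normalizing, as their instance $l$ is well-typed. Since $l$ is
not normal, Lemma \ref{klop} shows that $l^\circ$ is not normal.

We prove that a linear pattern $m$ that is not normal admits a linear
step, by induction on its number of occurrences of constants. It has a
subterm $\sigma l$. If $l$ is linear, we are done. Otherwise a variable
$y$ occurs twice in $l$. As $m$ is linear, $\sigma y$ contains no
variable, so it contains a constant. Thus $l^\circ$ has fewer
occurrences of constants than $m$. By induction hypothesis, it admits a
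linear step, and so does its instance $\sigma l$.

Each redex of a rule is an instance of some $l^\circ$. Hence it admits a
linear step.
\end{proof}

We now arrange linear steps so that an argument is reduced only under a
probe, and a distinguished atom is unfolded only when it is reached.

\begin{definition}[Lazy reduction]
Let $z$ be an atom and $p$ be a ground term where $z$ does not occur.
The relation $\mapsto$ is inductively defined as follows, where
$\vec{w}$ is a possibly empty sequence of arguments.
\begin{itemize}
\item $z~\vec{w} \mapsto p~\vec{w}$.
\item $t~\vec{w} \mapsto t'~\vec{w}$, if $t \lra t'$ is a linear step at
  the root of $t$.
\item $f~u~\vec{w} \mapsto f~u'~\vec{w}$, if $f$ is a probe and $u \mapsto u'$.
\end{itemize}
\end{definition}

This relation is stable by substitution and by adding arguments.

\begin{lemma}[Standardization]\label{standard}
Let $d, a_1, \ldots, a_n$ be atoms. If $(p/z)e$ reduces to $d~a_1 \ldots
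a_n$ with linear steps, then $e \mapsto^* d~t_1 \ldots t_n$, for some
terms such that $t_i \mapsto^* a_i$.
\end{lemma}

\begin{proof}
We define $t \rhd u$ by induction on $u$.
\begin{itemize}
\item If $u$ is a variable, a constant, an atom, or a sort, it means
  $t \mapsto^* u$.
\item If $u$ is a product, it means that $t \mapsto^* t'$ for some
  product $t'$.
\item If $u = \lambda x:A~u_1$, it means $t \mapsto^* \lambda x:A'~t_1$,
  for some $A'$ and some $t_1 \rhd u_1$.
\item If $u = u_1~u_2$, it means $t \mapsto^* t_1~t_2$, with $t_1 \rhd
  u_1$ and $t_2 \rhd u_2$.
\end{itemize}
This relation is reflexive, and $t \mapsto^* t' \rhd u$ implies $t \rhd
u$. Write $\sigma \rhd \tau$ when $\sigma x \rhd \tau x$ for all $x$. By
induction on $u$, if $t \rhd u$ and $\sigma \rhd \tau$, then $\sigma t
\rhd \tau u$.

If $m$ is a subterm of a linear left-hand side and $t \rhd \tau m$, then
$t \mapsto^* \sigma m$ for some $\sigma \rhd \tau$. This is immediate if
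$m$ is a variable or a constant. If $m = m_1~m_2$, then $t \mapsto^*
t_1~t_2 \mapsto^* (\sigma m_1)~t_2$, by induction hypothesis, and $t_2
\rhd \tau m_2$. If $m_2$ is a variable, we set $\sigma m_2 = t_2$.
Otherwise $\sigma m_1$ is a probe, so the steps from $t_2$ given by the
induction hypothesis can be performed under it. The two parts of
$\sigma$ are compatible because $m$ is linear.

Next, assume that $t \rhd u$ and that $u'$ is obtained from $u$ by a
linear step, or by replacing one occurrence of $z$ with $p$. We prove $t
\rhd u'$ by induction on $u$. In a product or an annotation there is
nothing to prove, and elsewhere below the root we use the induction
hypothesis. At the root, there are three cases.
\begin{itemize}
\item If $u = z$, then $t \mapsto^* z \mapsto p \rhd p$.
\item If $u = (\lambda x:A~u_0)~u_2$, then $t \mapsto^* (\lambda
  x:A'~t_0)~t_2 \mapsto (t_2/x)t_0 \rhd (u_2/x)u_0$.
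\item If $u = \tau l$ and $u' = \tau r$, then $t \mapsto^* \sigma l
  \mapsto \sigma r \rhd \tau r$.
\end{itemize}
Starting from $e \rhd e$, we get $e \rhd (p/z)e$, and then $e \rhd d~a_1
\ldots a_n$, which gives the result.
\end{proof}

\section{Option Types and Identity Types}

The next lemma says that dependent case analysis can only compute at a
closed type. The exception is a constructor that returns one of its
arguments.

\begin{lemma}[Key lemma]\label{key}
Assume the environment left-linear or terminating, and consider a
universe that does not collapse. Let $P, d, a_1, \ldots, a_n$ be
variables of $\Gamma$, and assume that
$$\Gamma \vdash p:S \qquad
\Gamma, z:S \vdash e:\El(P~\vec{v}~z) \qquad
\Gamma \vdash d~a_1 \ldots a_n:\El(P~\vec{v}~p)$$
where $z$ does not occur in $\vec{v}$. If $(p/z)e \equiv d~a_1 \ldots
a_n$ and $p$ is convertible to none of the $a_i$, then $S$ is
convertible to a closed term.
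\end{lemma}

\begin{proof}
Assume that it is not. The term $(p/z)e$ is well-typed, so, by Lemma
\ref{suffice}, it reduces to $d~a_1 \ldots a_n$ with linear steps. We
turn $z$ and the variables of $\Gamma$ into atoms, with the same types.
By Lemma \ref{standard}, $e \mapsto^* d~t_1 \ldots t_n$, with $t_i
\mapsto^* a_i$.

Let $\hat{z}$ be $\lambda x:z~(p~x)$ if $S$ is convertible to a product,
and $z$ otherwise. In both cases, $z$ occurs in every reduct of
$\hat{z}$. We define
$$t \approx u \quad \mbox{if and only if} \quad
(\hat{z}/z)t \equiv (\hat{z}/z)u$$
This relation is a conversion because $\equiv$ is one and $\hat{z}$ is
ground. It coincides with $\equiv$ on the terms where $z$ does not occur.

We prove that, if $t$ is ground, $t \neq z$, $\Vdash t:T$, and $t \mapsto
t'$, then $t \approx t'$ and $\Vdash t':T$, by induction on the
definition of $\mapsto$.
\begin{itemize}
\item If $t = z~\vec{w}$, then $\vec{w}$ is not empty. By inversion, $S$
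  is $\approx$-equivalent to a product, hence convertible to one. So
  $\hat{z}$ is an abstraction and $z~\vec{w} \approx p~\vec{w}$, by one
  $\beta$-step. The type is preserved because $p$ has all the types of
  $z$.
\item If the step contracts a redex at the head of $t$, we use Lemma
  \ref{SR}.
\item If $t = f~u~\vec{w}$, where $f$ is a probe and $u \mapsto u'$, then
  $\Vdash f:(x:D) \ra E$ and $\Vdash u:D$. By Lemma \ref{closed}, $D
  \approx K$ with $K$ closed. If $u$ were $z$, we would have $S \equiv
  K$. So the induction hypothesis applies, and gives $u \approx u'$ and
  $\Vdash u':D$. The result follows.
\end{itemize}
The remaining step, $z \mapsto p$, also preserves types. Thus $\Vdash
d~t_1 \ldots t_n:\El(P~\vec{v}~z)$.

The sequence $t_i \mapsto^* a_i$ does not go through the term $z$, as we
would then have $p \mapsto^* a_i$, hence $p \equiv a_i$. So $t_i \approx
a_i$ and $a_i$ has all the types of $t_i$. Therefore $\Vdash d~a_1 \ldots
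a_n:\El(P~\vec{v}~z)$. By Lemma \ref{spines}, $\El(P~\vec{v}~z) \approx
\El(P~\vec{v}~p)$, that is
$$\El(P~\vec{v}~\hat{z}) \equiv \El(P~\vec{v}~p)$$
By Lemma \ref{persist}, $z$ occurs in every reduct of the left-hand
side. It occurs in no reduct of the right-hand side. This contradicts
confluence.
\end{proof}

\begin{theorem}\label{main}
In a safe and confluent environment that is left-linear or terminating,
every universe that has option types or identity types collapses.
\end{theorem}

\begin{proof}
Assume that the universe does not collapse. We use $\Vdash$ with the
conversion $\equiv$.
\begin{itemize}
\item Let $\Gamma$ be as in Definition \ref{defoption}. By Lemma
  \ref{key}, with $p = \none(A)$ and $n = 0$, the type $\option(A)$ is
  convertible to a closed term. So $\option(A') \equiv \option(A)$, and
  the term
  $$t = \case(A,P,d,f,\some(A',a))$$
  has a type, for $\Vdash$, in the context $\Gamma, A':\Set, a:\El(A')$.
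  The term $(A/A')t$ is well-typed in $\Gamma, a:\El(A)$, so, by Lemma
  \ref{suffice}, it reduces to $f~a$ with linear steps. These steps
  lift, so $t \lra^* f~a$. By Lemma \ref{SR}, $f~a$ has a type in
  $\Gamma, A':\Set, a:\El(A')$. By inversion, $\El(A') \equiv \El(A)$, a
  contradiction.
\item Let $\Gamma$ be as in Definition \ref{defid}. By Lemma \ref{key},
  with $p = \refl(A,x)$, $e = J(A,x,P,d,x,z)$, and $n = 0$, the type
  $\eq(A,x,x)$ is convertible to a closed term. By Lemma \ref{suffice},
  it reduces to a closed term with linear steps. These steps lift, so
  $\eq(A,x,y)$ reduces to the same term. Thus
  $$\Gamma, y:\El(A) \Vdash J(A,x,P,d,y,p):\El(P~y~p)$$
  By Lemma \ref{suffice} and lifting again, $J(A,x,P,d,y,p) \lra^* d$. By
  Lemma \ref{SR} and inversion, $\El(P~y~p) \equiv \El(P~x~p)$.
  Substituting $\lambda u:*~\lambda v:*~u$ for $P$, we get $\El(y)
  \equiv \El(x)$, a contradiction.
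\end{itemize}
\end{proof}

\begin{example}
Lemma \ref{key} also applies to arrays indexed by their length. Let $p =
\mathit{cons}(n,a,v)$, of type $\mathit{array}(\mathit{succ}~n)$, and let
$e$ be a dependent case analysis on $z$, where $a$ and $v$ do not occur,
such that $(p/z)e \equiv d~n~a~v$. Every term convertible to $d~n~a~v$
contains both $a$ and $v$, so $p$ is not convertible to a variable.
Hence, under the hypotheses of the lemma,
$\mathit{array}(\mathit{succ}~n)$ is convertible to a closed term: all
non-empty arrays have the same type, whatever their length.
\end{example}

\section{Dependent Pairs}\label{secpairs}

The previous argument uses a predicate $P$ that tells $p$ from
$\hat{z}$. The projections of a pair offer no such predicate. So we use
Lemma \ref{closed} in another way. In a term of closed type, all the
atoms can be renamed without changing the type. We build a pair that
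performs such a renaming each time it returns a term of closed type.

In this section, the environment is also left-linear, and we fix a
universe that has dependent pairs. For each natural number $i$, we
declare five atoms
$$A_i:\Set \quad B_i:\El(A_i) \ra \Set \quad a_i:\El(A_i) \quad
b_i:\El(B_i~a_i) \quad z_i:\sig(A_i,B_i)$$
and we let $p_i = \pair(A_i,B_i,a_i,b_i)$. We write $t^+$ for $t$ with
all indices incremented, and $|t|$ for $t$ with all indices set to $0$.
A term $t$ is {\em plain} if $t = |t|$. A {\em call} is a ground term
$z_i~u_1 \ldots u_n$, with $n \geq 0$. Its {\em prefixes} are the calls
$z_i~u_1 \ldots u_j$, with $j \leq n$.

Whether a call has a closed type may depend on the results of other
calls. So we select the calls to be answered with a fixed point.

\begin{definition}[Queries]
For a set $\cC$ of plain calls, let $\lra_\cC$ be the reduction of plain
terms that extends $\lra$ with the replacement of a subterm
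$z_0~\vec{u}$ belonging to $\cC$ with $p_0~\vec{u}$. Let $\equiv_\cC$ be
the equivalence it generates. The {\em result types} of a plain call are
defined by induction.
\begin{itemize}
\item If $T \equiv_\cC \sig(A_0,B_0)$, then $T$ is a result type of $z_0$.
\item If $(x:D) \ra E$ is a result type of $t$ and $T \equiv_\cC (u/x)E$,
  then $T$ is a result type of $t~u$.
\end{itemize}
The function mapping $\cC$ to the set of plain calls that have a closed
result type is monotone. From now on, $\cC$ is its least fixed point.

A call $t$ is a {\em query} if $|t|$ is in $\cC$ and no proper prefix of
$|t|$ is. The {\em answer} to the query $z_i~\vec{u}$ is
$(p_i~\vec{u})^+$. The relation $\leadsto$ extends $\lra$ with the
replacement of a query with its answer, at any position, and $\approx$
is the equivalence it generates.
\end{definition}

If $t \leadsto t'$, then $t^+ \leadsto t'^+$, with a step of the same
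kind, and $|t| \lra_\cC |t'|$. Conversely, each $\lra_\cC$-step from
$|t|$ lifts to a $\leadsto$-step from $t$. For the steps of $\lra$, this
is left-linearity. For a call of $\cC$, we answer its shortest prefix
that is in $\cC$.

\begin{lemma}[Confluence]\label{conf}
The relations $\leadsto$ and $\lra_\cC$ are confluent, and $\approx$ is a
conversion.
\end{lemma}

\begin{proof}
Membership in $\cC$ does not change when an argument of a call is
replaced with a $\equiv_\cC$-equivalent ground term. So a step in an
argument of a query yields a query, and the two answers are related by
one step of the same kind.

Two distinct occurrences of queries are disjoint, or one is in an
argument of the other, because a query is not a proper prefix of a
query. So two distinct answer steps are joined by one answer step on
each side, and answer steps are confluent.

Now let $t \lra t_1$ and let $t_2$ be obtained from $t$ by an answer
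step. If the redex and the query are disjoint, or if the redex is in an
argument of the query, the two steps commute. Otherwise, the query is in
the redex. It is neither an abstraction nor headed by a constant, so it
contains none of the symbols matched by the redex. As the rules are
left-linear, the redex is still present in $t_2$. As the query is
ground, the contraction of the redex only copies or erases it. So the
contraction of the redex in $t_2$ yields the term obtained from $t_1$ by
answering these copies. By Lemma \ref{HR}, $\leadsto$ is confluent.

By lifting and projecting, so is $\lra_\cC$. Both relations are stable by
substitution, as calls are ground, and neither reduces a product at the
root. So products are injective for $\approx$ and for $\equiv_\cC$.
\end{proof}

\begin{lemma}[Answers]\label{answers}
Let $t$ be a call such that $\Vdash t:T$. Then $|t|$ is in $\cC$ if and
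only if $T$ is $\approx$-equivalent to a closed term. If $t$ is a query,
its answer has the type $T$.
\end{lemma}

\begin{proof}
By inversion and induction on the number of arguments, $|T|$ is a result
type of $|t|$. If $T \approx K$, with $K$ closed, then $K$ is a result
type as well, and $|t|$ is in $\cC$.

Conversely, as products are injective, all the result types of a call
are $\equiv_\cC$-equivalent. So, if $|t|$ is in $\cC$, then $|T|$ is
$\equiv_\cC$-equivalent to a closed term and, by Lemma \ref{conf},
$|T| \lra_\cC^* K$ for some closed $K$. As $K$ contains no atom, this
sequence lifts to $T \leadsto^* K$.

If $t = z_i~\vec{u}$ is a query, we thus have $\Vdash z_i~\vec{u}:K$,
hence $\Vdash p_i~\vec{u}:K$. Incrementing the indices preserves
derivations and leaves $K$ unchanged. So $\Vdash (p_i~\vec{u})^+:K$, and
$K \approx T$.
\end{proof}

\begin{lemma}[Simulation]\label{simul}
Consider lazy reduction for $z_0$ and $p_0$. If $t$ is ground, $\Vdash
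t:T$, and $|t| \mapsto v$, then there is a ground $t'$ such that $|t'| =
v$ and $\Vdash t':T$. Moreover, if $T$ is $\approx$-equivalent to a
closed term, then $t \approx t'$.
\end{lemma}

\begin{proof}
By induction on the definition of $\mapsto$.
\begin{itemize}
\item Let $t = z_i~\vec{w}$. If $T$ is not equivalent to a closed term,
  we take $t' = p_i~\vec{w}$. Otherwise, by Lemma \ref{answers}, $|t|$ is
  in $\cC$, so a prefix of $t$ is a query. We answer it, and the same
  lemma shows that the type is preserved.
\item If the step contracts a redex at the head of $|t|$, it lifts to
  $t$, and we use Lemma \ref{SR}.
\item Let $t = f~u~\vec{w}$, where $|f|$ is a probe and the step takes
  place in $|u|$. By linearity, $f$ is a probe. By inversion and Lemma
  \ref{closed}, $\Vdash f:(x:D) \ra E$ and $\Vdash u:D$, where $D$ is
  equivalent to a closed term. The induction hypothesis gives $u'$ such
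  that $u \approx u'$ and $\Vdash u':D$. We take $t' = f~u'~\vec{w}$.
\end{itemize}
\end{proof}

\begin{theorem}\label{pairs}
In a safe, confluent, and left-linear environment, every universe that
has dependent pairs collapses.
\end{theorem}

\begin{proof}
Assume that the universe does not collapse. Let $q = \fst(A_0,B_0,z_0)$
and $e = \snd(A_0,B_0,z_0)$, so that $\Vdash e:\El(B_0~q)$. By
confluence, $(p_0/z_0)e \lra^* b_0$ and, by Lemma \ref{standard}, $e
\mapsto^* b_0$. By Lemma \ref{simul}, $\Vdash b_i:\El(B_0~q)$ for some
$i$. Hence $\El(B_i~a_i)$ and $\El(B_0~q)$ have a common
$\leadsto$-reduct $w$.

The first term contains no call, so it reduces to $w$ with $\lra$. Thus
$w$ contains no atoms but $B_i$ and $a_i$, and, by Lemma \ref{persist},
it does contain $a_i$. The second term does not contain $a_0$, and
answers only contain atoms of positive index. So $i \neq 0$, and $B_0$
does not occur in $w$.

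Yet, in a filling of a reduct of $\El(X)$ with plugs of the form
$B_0~u$, every query is in the argument of a plug. So the proof of Lemma
\ref{persist} applies to the $\leadsto$-reducts of $\El(B_0~q)$, and
$B_0$ occurs in $w$, a contradiction.
\end{proof}

We do not know whether, in this theorem, left-linearity can be replaced
with termination.

\medskip

\begin{example}
An environment without rules is safe, confluent, and left-linear. So the
universe $\Set = *$, $\El(X) = X$ has dependent pairs in no Pure type
system, even with $*:*$, and whatever constants are postulated.
\end{example}

\section{Two Properties out of Three}

We return to the $\lambda\Pi$-calculus and the signature $\Sigma_0$. Let
${\cal E}_1$ be the environment with the rules (\ref{nonlinear}) and
${\cal E}_2$ the one with the rules (\ref{linear}). In a third
environment, we let an option perform the case analysis on itself.

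\begin{definition}[The environment ${\cal E}_3$]
The rules of ${\cal E}_3$ are the rules (\ref{nonlinear}), the rule
$$\begin{array}{l}
\option~A \lra (P : \option~A \ra \Set) \ra \El~(P~(\none~A))\\
\qquad\quad \ra ((a:\El~A) \ra \El~(P~(\some~A~a)))
\ra (z:\option~A) \ra \El~(P~z)
\end{array}$$
and the three {\em moves}
$$\begin{array}{rcl}
\case~A~P~d~f~z & \lra & z~P~d~f~z\\
\none~A~P~d~f~z & \lra & \case~A~P~d~f~z\\
\some~A~a~P~d~f~z & \lra & \case~A~P~d~f~z
\end{array}$$
\end{definition}

The moves overwrite the parameter of $\case$ with that of the
constructor, so that the equality test always succeeds in the end:
$$\case~A~P~d~f~(\none~A') \lra \none~A'~P~d~f~(\none~A')
\lra \case~A'~P~d~f~(\none~A') \lra d$$

\begin{lemma}\label{E3}
The environment ${\cal E}_3$ is safe and confluent.
\end{lemma}

\begin{proof}
The rules (\ref{nonlinear}) and the rule for $\option$ are well-typed
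without using any rule. By the latter, a term of type $\option~A$ also
has the type of $\case~A$. So both sides of each move have the type
$\El~(P~z)$.

Let $h$ range over the patterns $\case~A$, $\none~A$, and $\some~A~a$,
and consider the six {\em firing} rules
$$h~P~d~f~(\none~A') \lra d \qquad h~P~d~f~(\some~A'~a') \lra f~a'$$
Each is simulated by at most three moves followed by one of the rules
(\ref{nonlinear}), as above. Conversely, the rules (\ref{nonlinear}) are
instances of firing rules. So $\lra^*$ is unchanged if we replace the
rules (\ref{nonlinear}) with the firing rules.

Let $\lra_b$ be the reduction by $\beta$, the rule for $\option$, and
the firing rules. Let $\lra_a$ be the simultaneous contraction of any
set of redexes of moves. Both are confluent by Lemma \ref{ortho}. Assume
$t \lra_a t_1$ and $t \lra_b t_2$. We find the term $t_3$ required by
Lemma \ref{HR} by induction on $t$.
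\begin{itemize}
\item If the $b$-step is not at the root, we apply the induction
  hypothesis to the subterm where it takes place. When the $a$-step
  contracts the root, this subterm is matched by a variable of the move,
  and we repeat the $b$-steps in each of its copies.
\item If the $b$-step is at the root and the $a$-step does not contract
  the root, then $t_1$ is a redex of the same rule, or of $\beta$, whose
  components are $a$-reducts of those of $t$. We let $t_3$ be its
  contractum.
\item If both contract the root, then $t$ is a firing redex. A move
  turns a firing redex into a firing redex with the same last four
  arguments, hence with the same contractum. So $t_1$ is a firing redex,
  and its contractum $t_3$ is an $a$-reduct of $t_2$.
\end{itemize}
\end{proof}

\begin{theorem}\label{sharp}
For any two of the properties ``safe'', ``confluent'', and
``terminating'', there is a finite environment of the
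$\lambda\Pi$-calculus that has these two properties, and a universe with
option types that does not collapse. No such environment has the three
properties, in any Pure type system.
\end{theorem}

\begin{proof}
The second part is Theorem \ref{main}. In ${\cal E}_1$, ${\cal E}_2$, and
${\cal E}_3$, the universe formed with $\Set$ and $\El~X$ has option
types.

The environment ${\cal E}_2$ is confluent by Lemma \ref{ortho}. It
preserves typing, because $A' \equiv A$ holds in every well-typed
instance of a left-hand side, as in \cite{Blanqui01}. For termination,
we use the translation of the $\lambda\Pi$-calculus to the simply typed
$\lambda$-calculus of \cite{HHP}. It erases the objects occurring in
types, commutes with application, and maps each $\beta$-step to at least
one $\beta$-step. Our rules rewrite objects only, so they do not change
erased types. We erase $\Set$ and $\El~t$ to a base type $o$, and
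$\option~t$ to $o \ra (o \ra o) \ra o$. We translate $\none$, $\some$,
and $\case$ as
$$\lambda A~\lambda d~\lambda f~d \qquad
\lambda A~\lambda a~\lambda d~\lambda f~(f~a) \qquad
\lambda A~\lambda P~\lambda d~\lambda f~\lambda z~(z~d~f)$$
Then each use of a rule also becomes at least one $\beta$-step, and
${\cal E}_2$ is terminating.

The environment ${\cal E}_1$ is safe. Its reduction is contained in that
of ${\cal E}_2$, so it is terminating. The environment ${\cal E}_3$ is
safe and confluent by Lemma \ref{E3}.

Finally, $\El~X$ and $\El~Y$ are distinct normal terms. So the universe
collapses neither in ${\cal E}_3$ nor in ${\cal E}_2$, and hence not in
${\cal E}_1$.
\end{proof}

\begin{example}
A single judgement shows the failure of curation. Extend the context
$\Gamma$ of Definition \ref{defoption} with $a:\El~A$,
$Q:\El~(P~(\none~A)) \ra \El~(P~(\some~A~a)) \ra *$, and $q:Q~d~(f~a)$.
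In this context and in the environment ${\cal E}_2$, the variable $q$ has
the type
$$Q~(\case~A~P~d~f~(\none~A))~(\case~A~P~d~f~(\some~A~a))$$
If this judgement is derivable in a confluent environment whose
signature contains $\Sigma_0$, then the two equations of Definition
\ref{defoption} hold there. If this environment is also safe, and
terminating or left-linear, then it identifies $\El~X$ and $\El~Y$.
\end{example}

\end{document}
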